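\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\trans}{^\top}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\topr}{\stackrel{p}{\longrightarrow}}
\newcommand{\Pind}{\mathcal{P}_{\mathrm{ind}}}
\newcommand{\Pdep}{\mathcal{P}_{\mathrm{dep}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Minimax inference on kurtosis of elliptical noise\\ in high-dimensional time series}
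\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector autoregressions with elliptical noise are a basic model for dependent, non-Gaussian data. We determine how well the kurtosis of the noise can be estimated from $n$ observations in dimension $p$ when the coefficient matrices are unknown and unstructured. If $p\le cn/\log n$, the rate for independent data remains attainable. If $p\ge n^{1+\epsilon}$, the answer depends on the radii of the noise. For independent radii, the minimax rate is slower by a factor of exact order $\sqrt{\log n}$. It is attained by an asymptotically normal estimator that fits no dynamics, and one confidence interval covers both light and heavy tails. For weakly dependent radii, consistent estimation is possible if and only if $p\le n^{1+o(1)}$. Both lower bounds come from a confounding theorem: in high dimensions, a moving average applied to the volatility cannot be distinguished from a change in the parameters of a first-order autoregression.
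\end{abstract}

\section{Introduction}
Large panels of financial and economic data are serially dependent, and their tails are often heavier than those of the normal distribution. A natural model for both features is the vector autoregression (VAR) with elliptical noise,
\begin{align}\label{eq:var}
X_t-\mu=\sum_{j=1}^qA_j(X_{t-j}-\mu)+\Sigma^{1/2}\varepsilon_t,\qquad \varepsilon_t=\xi_tU_t.
\end{align}
Here the $U_t$ are i.i.d.\ and uniform on the unit sphere of $\mR^p$. The radii $\xi_t\ge0$ are stationary, independent of $(U_t)$, and normalized by $\E\xi_t^2=p$. They act as a common volatility and may be serially dependent. The kurtosis parameter of the noise is
\begin{align*}
\theta=\frac{\E\xi_t^4}{p(p+2)}.
\end{align*}
It measures the tail weight of the shocks and equals one for Gaussian noise. For independent data it is needed in quadratic classification \citep{fan2015} and in the bootstrap of spectral statistics \citep{wang2023}.

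For independent observations, $\theta$ can be estimated without estimating $\Sigma^{-1}$. \citet{ke2018} aggregated coordinatewise moments, and \citet{wang2023} used the variance of the squared norms. \citet{zhou2024} built an estimator from U-statistics and proved its asymptotic normality. When $\Sigma$ is well conditioned, its error has order $v/\sqrt n$, where $v$ is the scale of $\var(\xi_t^2/p)$. Thus $v\asymp1/p$ for light tails and $v\asymp1$ for heavy tails. They left open the estimation of $\theta$ in a multivariate time series with elliptical noise. The obvious approach is to fit the dynamics and use the residuals, in the spirit of the application in \citet[Section 5]{ke2018}. In high dimensions such a fit needs structure, such as sparsity \citep{basu2015,han2015}, and least squares leaves no residuals once $p\ge n$. For a scalar linear process with i.i.d.\ noise, the fourth cumulant of the noise can be estimated without residuals \citep{grenander1957,frag2016}. We know of no optimal rates, or limits on the dimension, for model \eqref{eq:var} with unstructured coefficients.

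We show that the minimax rates for $\theta$ over stable, well-conditioned models are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $p\le cn/\log n$ & $p\ge n^{1+\epsilon}$\\
\hline
independent radii & $v/\sqrt n$ & $v\sqrt{(\log n)/n}$\\
weakly dependent radii & $v/\sqrt n$ & $v$\\
\hline
\end{tabular}
\end{center}
The rate $v$ is that of the constant estimator $1$. There are three main findings: (1) with independent radii, $\theta$ can be estimated, with a confidence interval, in dimensions far beyond those in which the dynamics can be learned; (2) the unknown dynamics then cost a factor $\sqrt{\log n}$, which no estimator avoids, even for a VAR(1) with a small coefficient matrix; and (3) with dependent radii, the constant estimator can be improved in order if and only if $p\le n^{1+o(1)}$.

Several tools are borrowed. Our first estimator uses a multivariate form of the identity of \citet{grenander1957}, and its limit theory follows the approximation scheme of \citet{liu2010}. The second estimates a polynomial approximation of an inverse matrix without bias, as in \citet{agarwal2017} and \citet{kong2018}. The lower bounds use moment-matching priors \citep{lepski1999} and the Hermite calculation for a hidden direction of \citet{diak2017}. The main new ingredient is a pair of priors on VAR(1) models that produce the same moments under two different volatility paths.

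Section \ref{sec:method} constructs the estimators, and Section \ref{sec:upper} gives their asymptotic properties. Section \ref{sec:lower} states the minimax rates and the confounding theorem, and Section \ref{sec:ex} treats examples. Section \ref{sec:con} concludes. The proofs are in Appendix \ref{sec:a}.

\section{Main results}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The numbers $K\ge16$, $\rho\in(0,1)$ and $q\ge1$ are fixed, and constants may depend on them. Throughout, $n\to\infty$, the model may change with $n$, and $\log p\le\sqrt n$.

\begin{assum}\label{as:lin}
$X_t=\mu+\sum_{k\ge0}\Psi_k\varepsilon_{t-k}$, where $\|\Psi_k\|\le K\rho^k$, $\Psi_0=\Sigma^{1/2}$ and $\Sigma\succeq K^{-1}I$.
\end{assum}
\begin{assum}\label{as:rad}
$\E(\xi_t^2/p-1)^4\le v^2$, where $16/p\le v\le K$. The sequence $(\xi_t)$ is strictly stationary. Its absolute regularity and maximal correlation coefficients at lag $h\ge1$ are at most $K\rho^{h-1}$.
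\end{assum}
\begin{assum}\label{as:var}
Equation \eqref{eq:var} holds with $\|A_j\|\le K$ for $j=1,\ldots,q$.
\end{assum}

Assumption \ref{as:lin} expresses stability and also allows moving average terms. The moment condition in Assumption \ref{as:rad} covers the two cases of \citet{zhou2024} and all scales between them. See \citet{bradley2005} for the mixing coefficients.

\subsection{Methodology}\label{sec:method}

Both estimators split the sample $X_1,\ldots,X_n$. A \emph{segment} is a stretch of consecutive observations, together with the lagged values that they require. Distinct segments are separated by at least $n_0=\lceil n^{3/4}\rceil$ time points. Neither estimator uses the value of $v$.

\paragraph{Independent radii.} Let $\Gamma_h=\cov(X_t,X_{t-h})$. If the radii are i.i.d., then
\begin{align}\label{eq:id}
\sum_{h\in\mathbb Z}\cov\big(\|X_0-\mu\|^2,\|X_h-\mu\|^2\big)
=(\theta-1)\Big(\tr^2\Gamma_0+2\Big\|\sum_k\Psi_k\trans\Psi_k\Big\|_F^2\Big)+2\sum_{h\in\mathbb Z}\|\Gamma_h\|_F^2.
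\end{align}
The term containing the $\Psi_k$ is $O(p)$, whereas $\tr^2\Gamma_0\asymp p^2$. We drop that term and estimate the others.

Take five segments of length $n_0$ and a main segment of length $m=n-O(n_0)$. Let $\hat\mu$ be the mean of the first. Let $D_t$ be the difference between the $t$th observations of the second and third, and put $\hat\Gamma_h=(2n_0)^{-1}\sum_tD_tD_{t-h}\trans=\hat\Gamma_{-h}\trans$ for $0\le h\le L$. Define $\hat\Gamma_h'$ in the same way from the fourth and fifth. On the main segment let $Y_t=\|X_t-\hat\mu\|^2$, with average $\bar Y$. Set
\begin{align*}
T_1=\frac1m\sum_{|s-t|\le L}(Y_s-\bar Y)(Y_t-\bar Y),\qquad T_2=\bar Y^2,\qquad T_3=\sum_{|h|\le L}\tr(\hat\Gamma_h\trans\hat\Gamma_h').
\end{align*}
The first estimator is
\begin{align*}
\hat\theta_n=1+\frac{T_1-2T_3}{T_2}.
\end{align*}

\paragraph{Dependent radii.} Identity \eqref{eq:id} fails when the radii are dependent, so the dynamics must be filtered out. Let $Z_t=(X_t\trans,\ldots,X_{t-q}\trans)\trans$ and $\Lambda=\cov(Z_t)$. Write $\Lambda_{11}$ for the covariance matrix of the last $qp$ coordinates and $\Lambda_{01}$ for the covariance of $X_t$ with them. Put
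\begin{align*}
F=(I,\,-\Lambda_{01}\Lambda_{11}^{-1}),\qquad M=F\trans F.
\end{align*}
The Yule--Walker equations give $F(Z_t-\E Z_t)=\Sigma^{1/2}\varepsilon_t$. We replace each occurrence of $F$ by an independent, nearly unbiased estimate.

From two segments of length $m$, with vectors $Z_t$ and $Z_t'$, form $\hat\Lambda=(2m)^{-1}\sum_t(Z_t-Z_t')(Z_t-Z_t')\trans$. With $\gamma=(1-\rho)^2/K^2$ and an integer $J=O(\log n)$, let
\begin{align*}
\hat F=(I,\,-\hat\Lambda^{(0)}_{01}\hat\Omega),\qquad \hat\Omega=\gamma\sum_{j=0}^JR_1\cdots R_j,\qquad R_i=I-\gamma\hat\Lambda^{(i)}_{11},
\end{align*}
where each $\hat\Lambda^{(i)}$ uses its own pair of segments. Compute four copies $\hat F_1,\ldots,\hat F_4$ on distinct segments. Let $\hat M$ and $\hat M'$ be the symmetric parts of $\hat F_1\trans\hat F_2$ and $\hat F_3\trans\hat F_4$. From further segments compute two more estimates $\hat\Lambda,\hat\Lambda'$ and an average $\bar Z$. On a final segment, let $\tilde T_1$ be the sample covariance of $(Z_t-\bar Z)\trans\hat M(Z_t-\bar Z)$ and $(Z_t-\bar Z)\trans\hat M'(Z_t-\bar Z)$. The second estimator is
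\begin{align*}
\tilde\theta_n=\frac{\tilde T_1+\tilde T_2}{\tilde T_2+2\tilde T_3},\qquad \tilde T_2=\tr^2(\hat M\hat\Lambda),\qquad \tilde T_3=\tr(\hat M\hat\Lambda\hat M'\hat\Lambda').
\end{align*}
The segments for $R_i$ have length $m_i=\lfloor n(i^{-2}+J^{-1})/40\rfloor$, and all others have length $\lfloor n/40\rfloor$. They fit in the sample for large $n$.

\subsection{Consistency and asymptotic normality}\label{sec:upper}

\begin{theorem}\label{thm1}
Suppose Assumptions \ref{as:lin} and \ref{as:rad} hold, the radii are i.i.d., $p\ge\sqrt n$, and $\log n/\log(1/\rho)\le L\le\log^2n$. Then
\begin{align*}
\hat\theta_n-\theta=O_p\big(v\sqrt{L/n}\big).
\end{align*}
If also $\var(\xi_t^2/p)\ge cv$ for a constant $c>0$, then
\begin{align*}
\sqrt{\frac nL}\,\frac{\hat\theta_n-\theta}{2\omega}\tod N(0,1)\quad\text{and}\quad\frac{T_1}{\omega T_2}\topr1,\qquad\text{where}\quad\omega=\theta-1+\frac{2\sum_h\|\Gamma_h\|_F^2}{\tr^2\Gamma_0}.
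\end{align*}
\end{theorem}

With $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, an asymptotic $1-\alpha$ confidence interval is therefore
\begin{align}\label{eq:ci}
\hat\theta_n\pm2z_{\alpha/2}\sqrt{\frac Ln}\,\frac{T_1}{T_2}.
\end{align}
It requires neither the order of the model nor a choice between light and heavy tails.

\begin{theorem}\label{thm2}
Suppose Assumptions \ref{as:lin}--\ref{as:var} hold. There are constants $c,C>0$ such that:
\begin{itemize}
\item[(i)] if $p\le cn/\log n$ and $J=\lceil C\log n\rceil$, then $\tilde\theta_n-\theta=O_p(v/\sqrt n)$;
\item[(ii)] if $p\le n^{1+o(1)}$ and $J\to\infty$ so slowly that $J\log(2+pJ/n)=o(\log n)$, then $\tilde\theta_n-\theta=o_p(v)$.
\end{itemize}
\end{theorem}

\subsection{Minimax rates}\label{sec:lower}

For given $p$ and $v$, let $\Pdep$ be the class of models that satisfy Assumptions \ref{as:lin}--\ref{as:var}, and let $\Pind$ be the subclass with i.i.d.\ radii. Fix $\alpha\in(0,1/2)$ and define
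\begin{align*}
\mathcal R_n(\mathcal P)=\inf\Big\{r>0:\ \sup_{P\in\mathcal P}P(|\hat\theta-\theta|>r)\le\alpha\ \text{ for some estimator }\hat\theta\Big\}.
\end{align*}

\begin{theorem}\label{thm3}
Fix $\epsilon>0$. The following statements hold as $n\to\infty$, with constants that depend only on $K,\rho,q,\alpha$ and $\epsilon$.
\begin{itemize}
\item[(i)] If $p\le cn/\log n$, then $\mathcal R_n(\Pind)\asymp\mathcal R_n(\Pdep)\asymp v/\sqrt n$.
\item[(ii)] If $p\ge n^{1+\epsilon}$, then
\begin{align*}
\mathcal R_n(\Pind)\asymp v\sqrt{\frac{\log n}n},\qquad\mathcal R_n(\Pdep)\asymp v.
\end{align*}
\item[(iii)] $\mathcal R_n(\Pdep)=o(v)$ if and only if $\limsup_{n\to\infty}\log p/\log n\le1$.
\end{itemize}
\end{theorem}

Both lower bounds in (ii) follow from one result. A \emph{path} is a sequence $V=(V_t)_{t\in\mathbb Z}$ with values in $[0.9,1.1]$. For a prior $\Pi$ on pairs $(A,\Sigma)$, let $P_{\Pi,V}$ be the law of $(X_1,\ldots,X_n)$ when $(A,\Sigma)\sim\Pi$ and $X_t$ is the causal solution of
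\begin{align}\label{eq:path}
X_t=AX_{t-1}+\sqrt{V_t}\,\Sigma^{1/2}g_t,\qquad g_t\ \text{i.i.d.\ }N(0,I_p).
\end{align}
For a probability vector $w=(w_0,\ldots,w_L)$, write $(w*V)_t=\sum_jw_jV_{t-j}$.

\begin{theorem}[Confounding]\label{thm4}
Fix $\epsilon>0$ and $0<\beta\le1/10$. There is a constant $C_0=C_0(\epsilon,\beta)$ with the following property. Let $p\ge n^{1+\epsilon}$, $1\le L\le(\log n)/C_0$ and $0<1-w_0\le e^{-C_0L}$. Then there are priors $\Pi_0$ and $\Pi_1$, supported on
$\{\|A\|\le2\beta,\ I\preceq\Sigma\preceq(1+3\beta)I\}$, such that
\begin{align*}
\sup_V\ \TV\big(P_{\Pi_1,V},\,P_{\Pi_0,w*V}\big)\le\frac{C_0}p.
\end{align*}
\end{theorem}

\begin{remark}
The theorem explains both rates. Let $V$ be i.i.d.\ and spread a weight $\eta$ evenly over $L$ lags. This lowers the variance of the path by a fraction of order $\eta$. If dependent radii are allowed, $w*V$ is an admissible volatility, and $\eta$ can be a constant. If the radii must be independent, $w*V$ has to pass for an i.i.d.\ sequence. It does so when $\eta$ is a small multiple of $\sqrt{L/n}$, and $L$ can be of order $\log n$.
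\end{remark}

\subsection{Examples}\label{sec:ex}

\begin{example}[Light tails]
For Gaussian noise, $\var(\xi_t^2/p)=2/p$ and we may take $v=16/p$. The Kotz-type example of \citet{zhou2024} also has $\var(\xi_t^2/p)\asymp v\asymp1/p$. With $L\asymp\log n$, the interval \eqref{eq:ci} has length of order $p^{-1}\sqrt{(\log n)/n}$. For $p\ge n^{1+\epsilon}$ this is the minimax order over the light-tailed class. A larger dimension thus still improves the accuracy, although the model has order $p^2$ unknown coefficients.
\end{example}

\begin{example}[Heavy tails]
For multivariate Laplace noise, and for multivariate $t$ noise with more than eight degrees of freedom, $\var(\xi_t^2/p)\asymp v\asymp1$. The same interval \eqref{eq:ci} applies and has length of order $\sqrt{(\log n)/n}$. No estimator is uniformly root-$n$ consistent over the heavy-tailed class when $p\ge n^{1+\epsilon}$.
\end{example}

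\begin{example}[Stochastic volatility]
Let $\varepsilon_t=\sqrt{V_t}g_t$, where $\log V_t$ is a stationary Gaussian AR(1) sequence and $\E V_t=1$. Assumption \ref{as:rad} holds for suitable $K$ and $\rho$, and $\theta=\E V_t^2$. The estimator $\tilde\theta_n$ is root-$n$ consistent for $p\le cn/\log n$. It remains consistent when $p$ is, for instance, $n\log^{10}n$.
\end{example}

\begin{example}[Testing for volatility clustering]
The proof of Theorem \ref{thm3} compares i.i.d.\ radii with $1$-dependent radii for which $\operatorname{corr}(\xi_t^2,\xi_{t-1}^2)$ is bounded away from zero. The two laws of the data merge in total variation when $p\ge n^{1+\epsilon}$. Hence no test of independence of the radii in a VAR(1) has worst-case power asymptotically above its level against such alternatives.
\end{example}

\section{Conclusions}\label{sec:con}
We have found the minimax rate for the kurtosis of elliptical noise in an unstructured autoregression on both sides of the threshold $p=n^{1+o(1)}$. Below it the dynamics can be filtered out. Above it they are confounded with the volatility, and estimation has to rely on the independence of the radii. Some questions remain. In the window $n/\log n\ll p\le n^{1+o(1)}$, we determine $\mathcal R_n(\Pind)$ only up to a factor $\sqrt{\log n}$, and for $\Pdep$ we prove consistency without a matching rate. Our upper bounds assume a bounded spectrum, which is more than \citet{zhou2024} require for independent data and which excludes strong factors. The results are asymptotic, and we have not studied the estimators numerically.

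\appendix
\section{Proofs and supporting lemmas}\label{sec:a}

We begin with four lemmas. Both estimators are translation invariant, so we take $\mu=0$. With $W_t=\xi_t^2/p$,
\begin{align}\label{eq:theta}
\theta-1=\frac{p\var(W_t)-2}{p+2},\qquad\text{and so}\qquad|\theta-1|\le v.
\end{align}

\begin{lemma}\label{lem:dec}
Under Assumptions \ref{as:lin} and \ref{as:rad}, there are independent copies of the process, one for each segment, with the following property. With probability $1-o(1)$, computing the $T_i$ or the $\tilde T_i$ from these copies changes them by at most $e^{-cn_0}$.
\end{lemma}
\begin{proof}
Extend each of the $O(\log n)$ segments backwards by $\lfloor n_0/2\rfloor$ time points. By the coupling lemma of \citet{berbee1979}, a random element can be replaced by a copy independent of a given $\sigma$-field, with failure probability equal to their absolute regularity coefficient. So the innovations on the extended segments agree with independent blocks, except with probability $O(\rho^{n_0/2}\log n)$. Give each block its own past, drawn independently from the conditional law.

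The innovations preceding an extended segment contribute $O(\sqrt p\rho^{n_0/2})$ in $L^1$ to each observation. Hence, with probability $1-o(1)$, all observations change by at most $e^{-cn_0}$ and have norm at most $np$. Each statistic is a polynomial of degree $O(\log n)$ whose coefficients have absolute sum $(np)^{O(\log n)}$. The claim follows because $\log(np)\log n=o(n_0)$.
\end{proof}

We may therefore treat the segments as independent. Let $(X_t',\varepsilon_t')$ be an independent copy of $(X_t,\varepsilon_t)$. Call a sequence $y_t$ \emph{$(\sigma,h)$-local} if $y_t-\E y_t=\sum_{j\ge0}y_{t,j}$, where $y_{t,j}$ is a fixed centered function of $(\varepsilon_s,\varepsilon_s')_{t-h-j\le s\le t}$ and $\|y_{t,j}\|_{L^4}\lesssim\sigma\rho^j$.

\begin{lemma}\label{lem:loc}
Suppose Assumptions \ref{as:lin} and \ref{as:rad} hold.
\begin{itemize}
\item[(a)] For a deterministic matrix $G$, the sequences $X_t\trans GX_{t-h}$ and $X_t\trans GX_{t-h}'$ are $(\sigma,h)$-local with $\sigma=\|G\|_F+\sqrt v\|G\|_*$. Here $\sigma\lesssim\sqrt{pv}\|G\|_F$, and $\sigma\lesssim\|G\|$ if $G$ has rank one. For a vector $b$, the sequence $b\trans X_t$ is $(\|b\|,0)$-local.
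\item[(b)] Let $y$ and $y'$ be $(\sigma,h)$- and $(\sigma',h)$-local. Over $m>h$ consecutive times, the average of $y$ has standard deviation $O(\sigma\sqrt{(1+h)/m})$. The sample covariance of $y$ and $y'$ differs from $\cov(y_t,y_t')$ by $O(\sigma\sigma'\sqrt{(1+h)/m})$ in $L^1$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\varepsilon_t\trans G\varepsilon_t-\tr G=W_t(pU_t\trans GU_t-\tr G)+(W_t-1)\tr G$, and note that $\|W_t\|_{L^4}\lesssim1$. A standard Gaussian vector is the product of $U_t$ and an independent length. The moment bounds for Gaussian linear and quadratic forms therefore give, for $s\ne t$,
\begin{align*}
\|\varepsilon_t\trans G\varepsilon_t-\tr G\|_{L^4}\lesssim\|G\|_F+\sqrt v\,|\tr G|,\qquad
\|\varepsilon_s\trans G\varepsilon_t\|_{L^4}\lesssim\|G\|_F,\qquad\|b\trans\varepsilon_t\|_{L^4}\lesssim\|b\|.
\end{align*}
The middle bound also holds for $\varepsilon_s\trans G\varepsilon_t'$ and all $s,t$. Expand $X_t\trans GX_{t-h}$ into the terms $\varepsilon_{t-k}\trans\Psi_k\trans G\Psi_l\varepsilon_{t-h-l}$ and group them by $j=\max(k,l)$. The other two sequences are treated alike. This proves (a).

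The maximal correlation coefficient of several independent sequences taken jointly is the largest of their coefficients \citep[Section 5]{bradley2005}. Hence, if $f_t$ is a fixed function of the innovations in a moving window of length $l$, then $\var(\sum_{t\le m}f_t)\lesssim ml\,\E f_t^2$. Apply this to $y_{t,j}$ and to $y_{t,j}y'_{t,j'}$, and sum the standard deviations over $j$ and $j'$. This proves (b).
\end{proof}

For the next lemma the innovations are i.i.d. For a centered sequence $y_t=f(\varepsilon_t,\varepsilon_{t-1},\ldots)$, let $\delta_j(y)$ be the $L^4$ norm of the change in $y_t$ when $\varepsilon_{t-j}$ is resampled \citep{wu2005}, and let $\Theta(y)=\sum_j\delta_j(y)$.

\begin{lemma}\label{lem:lrv}
Suppose $\delta_j(y)\lesssim\rho^j$, $m\asymp n$, and $L$ is as in Theorem \ref{thm1}. Put $S=\sum_h\cov(y_0,y_h)$ and $\hat S=m^{-1}\sum_{|s-t|\le L}(y_s-\bar y)(y_t-\bar y)$, where $1\le s,t\le m$. Then $\hat S-S=O_p(\sqrt{L/m})$. If $S$ is bounded away from zero, then $\sqrt{m/L}\,(\hat S-S)/(2S)\tod N(0,1)$.
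\end{lemma}
\begin{proof}
Let $\mathcal B(a,b)=\sum_{|s-t|\le L}a_sb_t$ for two centered sequences of this type. Decomposing into martingale differences and using Burkholder's inequality gives $\|\sum_tu_ta_t\|_{L^4}\lesssim\Theta(a)\|u\|$ for deterministic $u$. Resampling $\varepsilon_i$ therefore changes $\mathcal B(a,b)$ in $L^2$ by at most a constant times
$\sqrt L\sum_{t\le m}\{\delta_{t-i}(a)\Theta(b)+\delta_{t-i}(b)\Theta(a)\}$. By the Efron--Stein inequality,
\begin{align}\label{eq:es}
\var\mathcal B(a,b)\lesssim mL\,\Theta^2(a)\Theta^2(b).
\end{align}
Centering at $\bar y$ changes $\mathcal B(y,y)$ by $O(L)$ in $L^1$. Since $|\cov(y_0,y_h)|\lesssim\rho^{|h|}$ and $\rho^L\le1/n$, we have $\E\mathcal B(y,y)=mS+O(1)$. This proves the rate.

Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$, $r_t=\sum_{h\ge1}\E(y_{t+h}\mid\mathcal F_t)$ and $d_t=y_t+r_t-r_{t-1}$. The $d_t$ are martingale differences with variance $S$, and $\delta_j(d)+\delta_j(r)\lesssim\rho^j$. In $\mathcal B(y,y)-\mathcal B(d,d)=\mathcal B(y+d,y-d)$ the inner sum telescopes. Apart from $O(L)$ boundary terms, this difference is $\sum_t(y_t+d_t)(r_{t-L-1}-r_{t+L})$. Its variance is $O(m)$ by the Efron--Stein inequality, which is negligible compared with $mL$.

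Fix $l$ and put $d_t^*=\E(d_t\mid\varepsilon_{t-l},\ldots,\varepsilon_t)$. These are again martingale differences, and $\Theta(d-d^*)\lesssim l\rho^l$. In $\mathcal B(d^*,d^*)$, the terms with $|s-t|\le l$ have variance $O_l(m)$. Up to negligible boundary terms, the rest is
\begin{align*}
2\sum_td_t^*H_t,\qquad H_t=\sum_{l<h\le L}d_{t-h}^*.
\end{align*}
This is a martingale, and $H_t$ is independent of $\varepsilon_{t-l},\ldots,\varepsilon_t$. Hence $\E(d_t^*H_t)^4\lesssim L^2$, which gives Lyapunov's condition. The conditional variances of its increments are $(L+l)$-dependent, with $L^2$ norm $O(L)$ and mean $4(L-l)\var^2(d_t^*)$. Since $L=o(m)$, they obey the law of large numbers. The martingale central limit theorem then applies, with asymptotic variance $4mL\var^2(d_t^*)$. Finally let $l\to\infty$, using \eqref{eq:es} for $\mathcal B(d+d^*,d-d^*)$ and $\var(d_t^*)=S+O(\rho^l)$.
\end{proof}

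The last lemma turns matching moments into a total variation bound.

\begin{lemma}\label{lem:swap}
Let $Z$ be an $m\times n$ matrix with i.i.d.\ $N(0,\Xi)$ rows, where $\Xi\succ0$. Let $Y_0,Y_1$ be $d\times n$ random matrices independent of $Z$. Suppose each is a mixture of centered Gaussian matrices, whose covariances are at most twice that of a matrix with i.i.d.\ $N(0,\Xi)$ rows. If $\E f(Y_0\trans Y_0)=\E f(Y_1\trans Y_1)$ for all polynomials $f$ of degree at most $k$, then
\begin{align*}
\TV\big(Y_0\trans Y_0+Z\trans Z,\ Y_1\trans Y_1+Z\trans Z\big)\le C_k\Big(\frac{d^3n}m\Big)^{(k+1)/2}.
\end{align*}
\end{lemma}
\begin{proof}
We may assume that $\Xi=I$ and that $d^3n/m$ is below a small constant depending on $k$. Multiply each $Y_i$ on the left by a Haar orthogonal matrix, which leaves $Y_i\trans Y_i$ unchanged. An orthogonally invariant polynomial in $Y$ is a polynomial in $Y\trans Y$. So $Y_0$ and $Y_1$ now share all moments of order at most $2k+1$.

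Replace $Y_i$ by $\sqrt{1-u}\,Y_i+\sqrt u\,G$, where $G$ is an independent standard Gaussian matrix and $u\in(0,1)$. The moments still agree, and every Gaussian component has covariance $I+\Delta$ with $\|\Delta\|\le1-u$. Total variation is lower semicontinuous under weak convergence, so it suffices to prove the bound uniformly in $u$.

Let $\ell_i$ be the density of $Y_i$ relative to the standard Gaussian law, and let $\phi=\ell_1-\ell_0=\sum_j\phi_j$ be the Hermite decomposition by degree. Then $\phi_j=0$ if $j$ is odd or $j\le2k$. For the relative density $\ell$ of a single component, the Hermite components satisfy $\sum_js^j\|\ell_{(2j)}\|_{L^2}^2=\det(I-s\Delta^2)^{-1/2}$. With $a=dn/2$ and $(a)_j$ the rising factorial, convexity gives
\begin{align*}
\|\phi_{2j}\|_{L^2}^2\le4(a)_j/j!.
\end{align*}

Stack $Y_i$ on $Z$ and multiply on the left by a Haar orthogonal matrix of order $m+d$. The result has the required Gram matrix. Its density relative to the standard Gaussian law is $x\mapsto\E_O\ell_i(O\trans x)$, where $O$ is a uniform orthonormal $d$-frame. Let $O'$ be an independent frame, $R=O\trans O'$ and $s=\|R\|^2$. For a standard Gaussian $x$, the cross-covariance of $O\trans x$ and $O'^\top x$ has norm $\|R\|$, so the induced operator on Hermite polynomials of degree $j$ has norm at most $\|R\|^j$. The Cauchy--Schwarz inequality and Taylor's formula for $(1-s)^{-a}$ give
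\begin{align}\label{eq:chi}
4\TV^2\le\E_x\{\E_O\phi(O\trans x)\}^2\le4\E\sum_{j>k}\frac{(a)_j}{j!}s^j\le C_k\E\{(dns)^{k+1}(1-s)^{-a-k-1}\}.
\end{align}

Each entry of $R$ is distributed as a coordinate of a uniform unit vector, so $\E s^{2k+2}\le\E\|R\|_F^{4k+4}\le C_k(d^2/m)^{2k+2}$. Also $1-s\ge\det(I-R\trans R)$. This determinant has Wilks' distribution: it is a product of independent $\mathrm{Beta}((m-i+1)/2,d/2)$ variables, $i=1,\ldots,d$ \citep[Chapter 10]{muirhead1982}. With $b=dn+2k+2$,
\begin{align*}
\E(1-s)^{-b}\le\prod_{i=1}^d\prod_{j=1}^b\Big(1+\frac d{m-i+1-2j}\Big)\le\exp(2d^2b/m)\le C_k.
\end{align*}
Applying the Cauchy--Schwarz inequality to the right side of \eqref{eq:chi} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
The fourth cumulants of $\varepsilon_t$ are $(\theta-1)(\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})$. Put $P_k=\Psi_k\trans\Psi_k$, with $P_k=0$ for $k<0$. Then
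\begin{align*}
\cov(\|X_0\|^2,\|X_h\|^2)=2\|\Gamma_h\|_F^2+(\theta-1)\sum_k\{\tr P_k\tr P_{k+h}+2\tr(P_kP_{k+h})\}.
\end{align*}
Summing over $h$ gives \eqref{eq:id}.

We have $\tr\Gamma_0\asymp p$, $\|\Gamma_h\|\lesssim\rho^{|h|}$ and $\|\hat\mu\|^2=O_p(p/n_0)$. Condition on $\hat\mu$, on the event $\|\hat\mu\|^2\le p$. By Lemma \ref{lem:loc}, $Y_t$ is $(p\sqrt v,0)$-local. Thus Lemma \ref{lem:lrv} applies to $(Y_t-\E Y_t)/(p\sqrt v)$, and
\begin{align}\label{eq:t2}
T_2=\tr^2\Gamma_0\{1+O_p(n^{-1/2})\}.
\end{align}
Third moments of the process vanish by symmetry. So the long-run variance $S$ of $Y_t$ equals the right side of \eqref{eq:id} plus $4\hat\mu\trans(\sum_h\Gamma_h)\hat\mu$. Using \eqref{eq:theta}, $pv\ge1$ and $p\ge\sqrt n$, we get
\begin{align}\label{eq:S}
S=\omega\tr^2\Gamma_0+O(pv)+O_p(p/n_0)=\omega\tr^2\Gamma_0+O_p(p^2v/\sqrt n).
\end{align}

For $|h|\le L$, the error $E_h=\hat\Gamma_h-\Gamma_h$ is centered. Lemma \ref{lem:loc} gives $\var\tr(E_h\trans G)\lesssim pvL\|G\|_F^2/n_0$. Applied to each entry, it also gives $\E\|E_h\|_F^2\lesssim p^2L/n_0$. The same bounds hold for the independent estimate $\hat\Gamma_h'$. Hence
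\begin{align}\label{eq:t3}
\frac1{p^2v}\E\Big|T_3-\sum_{h\in\mathbb Z}\|\Gamma_h\|_F^2\Big|\lesssim\frac{L^{3/2}}{p\sqrt{vn_0}}+\frac{L^2}{n_0\sqrt{pv}}+\frac{\rho^{2L}}{pv}=o(n^{-1/2}),
\end{align}
because $p\sqrt{vn_0}\ge\sqrt{pn_0}\ge n^{5/8}$.

Lemma \ref{lem:lrv} gives $T_1-S=O_p(p^2v\sqrt{L/n})$. Together with \eqref{eq:t2}--\eqref{eq:t3}, this yields
\begin{align*}
\hat\theta_n-\theta=\frac{T_1-S}{\tr^2\Gamma_0}+O_p(v/\sqrt n),
\end{align*}
and the rate follows. Since $\|\Gamma_0\|_F^2\ge\tr^2\Gamma_0/p$, equation \eqref{eq:theta} shows that $\omega\ge\var(W_t)/3$. Under the additional condition we therefore have $\omega\asymp v$ and $S/(\omega\tr^2\Gamma_0)\topr1$. The remaining claims follow from Lemma \ref{lem:lrv}, because $L\to\infty$ and $m/n\to1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
All matrices below have $O(p)$ rows and columns. Let $H$ be deterministic with $\|H\|\lesssim1$. Say that a random matrix $\hat H$ has \emph{accuracy $\delta$} for $H$ if $\|u\trans(\hat H-H)u'\|_{L^2}\lesssim\delta$ for all unit vectors $u,u'$. Summing over coordinates, or over the singular vectors of a deterministic $G$, gives
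\begin{align}\label{eq:acc}
\E\|\hat Hu\|^2\lesssim1+p\delta^2,\qquad\E\|\hat H\|_F^2\lesssim p(1+p\delta^2),\qquad\|\tr\{(\hat H-H)G\}\|_{L^2}\lesssim\delta\|G\|_*.
\end{align}
Suppose $\hat H_1$ and $\hat H_2$ are independent and have accuracy $\delta$. The identity $\hat H_1\hat H_2-H_1H_2=(\hat H_1-H_1)\hat H_2+H_1(\hat H_2-H_2)$ shows that their product has accuracy $\delta(1+\sqrt p\delta)$. By Lemma \ref{lem:loc}, an estimate $\hat\Lambda$ from segments of length $m$ is unbiased and has accuracy $m^{-1/2}$.

Assumptions \ref{as:lin} and \ref{as:var} bound the spectral density above and below, and give
$K^{-1}(1+qK)^{-2}I\preceq\Lambda_{11}\preceq\gamma^{-1}I$. So $R=I-\gamma\Lambda_{11}$ has norm at most a constant $\lambda_0\in(0,1)$. The matrix $\Omega_J=\gamma\sum_{j=0}^JR^j$ is then within $O(\lambda_0^J)$ of $\Lambda_{11}^{-1}$. Since $\E R_i=R$ and $m_i\gtrsim n/J$,
\begin{align*}
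\E\|R_iu\|^2\le\lambda^2\|u\|^2,\qquad\lambda^2=\lambda_0^2+CpJ/n.
\end{align*}
In the expansion $R_1\cdots R_j-R^j=\sum_{i\le j}R^{i-1}(R_i-R)R_{i+1}\cdots R_j$, each bilinear form of the $i$th term has $L^2$ norm $O(\lambda^{j-1}m_i^{-1/2})$, and $m_i^{-1/2}\lesssim i/\sqrt n$. Thus $\hat\Omega$ has accuracy
\begin{align*}
\delta=n^{-1/2}\sum_{j=1}^Jj^2\lambda^{j-1}
\end{align*}
for $\Omega_J$. Let $\delta_*=\delta(1+\sqrt p\delta)^C$, where the absolute constant $C$ may increase from line to line, and put $e_n=\lambda_0^J+\delta_*$.

Define $M_J$ like $M$, with $\Omega_J$ in place of $\Lambda_{11}^{-1}$. Then $\|M_J-M\|\lesssim\lambda_0^J$, and $\hat M,\hat M'$ have accuracy $\delta_*$ for $M_J$. Since $F\Lambda F\trans=\Sigma$, the product rule and \eqref{eq:acc} give
\begin{align}\label{eq:den}
\tr(\hat M\hat\Lambda)=\tr\Sigma+O_p(pe_n),\qquad\tilde T_3=\tr\Sigma^2+O_p(pe_n).
\end{align}

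Next let $\mathcal C(G,G')=\cov(Z_t\trans GZ_t,Z_t\trans G'Z_t)$. By Lemma \ref{lem:loc}, $|\mathcal C(G,G')|\lesssim pv\|G\|_F\|G'\|_F$. The linear functional $\mathcal C(\cdot,G')$ is therefore represented by a matrix of nuclear norm $O(p^{3/2}v\|G'\|_F)$. Applying \eqref{eq:acc} to one argument at a time gives
\begin{align*}
\mathcal C(\hat M,\hat M')=\mathcal C(M,M)+O_p(p^2ve_n).
\end{align*}
Since $\|\cov(\bar Z)\|\lesssim1/n$, we have $\E\|\hat M\bar Z\|^2\lesssim\E\|\hat M\|_F^2/n$, and likewise for $\hat M'$. Condition on all segments but the final one. The first sequence in $\tilde T_1$ is $(\sqrt{pv}\|\hat M\|_F+\|\hat M\bar Z\|,\,q)$-local, and similarly for the second. Their covariance is $\mathcal C(\hat M,\hat M')+4\bar Z\trans\hat M\Lambda\hat M'\bar Z$. Lemma \ref{lem:loc} and \eqref{eq:acc} now give
\begin{align}\label{eq:num}
\tilde T_1=\mathcal C(M,M)+O_p(p^2ve_n).
\end{align}

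Finally, $\mathcal C(M,M)=\var(\varepsilon_t\trans\Sigma\varepsilon_t)=(\theta-1)(\tr^2\Sigma+2\tr\Sigma^2)+2\tr\Sigma^2$, while $\tilde\theta_n-1=(\tilde T_1-2\tilde T_3)/(\tilde T_2+2\tilde T_3)$. By \eqref{eq:theta}, \eqref{eq:den}, \eqref{eq:num} and $p\le p^2v$, we obtain $\tilde\theta_n-\theta=O_p(ve_n)$ whenever $e_n\to0$.

In case (i), choose $C$ so that $\lambda_0^J\le n^{-1/2}$, and then $c$ so that $\lambda\le(1+\lambda_0)/2$. This gives $e_n\lesssim n^{-1/2}$. In case (ii), $\delta\le n^{-1/2+o(1)}$ and $1+\sqrt p\delta=n^{o(1)}$, so $e_n\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}
\begin{proof}
Put $a=\epsilon/\{6(1+\epsilon)\}$ and $k=\lceil2/a\rceil$, so that $n\le p^{1-6a}$. Constants in this proof depend only on $\epsilon$ and $\beta$. The hypotheses force $n\ge e^{C_0}$, so we may assume that $n$ is large. We build $(A,\Sigma)$ from many small independent blocks and then rotate it at random.

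\medskip\noindent\emph{Step 1: systems.} A \emph{system} of dimension $d$ is a triple $s=(B,Q,M)$ of $d\times d$ matrices with $\|B\|\le1$ and $Q,M\succeq0$. When it is driven by a path $V$, its state is the causal solution of
\begin{align*}
x_t=\beta Bx_{t-1}+e_t,\qquad e_t\sim N(0,V_tQ)\ \text{independently}.
\end{align*}
Its output is $M^{1/2}x_t$, and its Gram matrix is $(x_t\trans Mx_{t'})_{1\le t,t'\le n}$. Let $\Phi(s,V)$ be the vector of all moments of the Gram matrix of order $0,\ldots,k$. By Wick's formula, $\Phi$ is a polynomial of degree at most $k$ in $M$. It also has degree at most $k$ in the covariance of the states, which is bilinear in $(Q,V)$.

Call $s$ \emph{regular} if $I\preceq Q,M\preceq(1+\beta)I$. Its output then satisfies \eqref{eq:path} in dimension $d$, with $A=\beta M^{1/2}BM^{-1/2}$ and $\Sigma=M^{1/2}QM^{1/2}$. These matrices obey the bounds in the theorem. The covariance of the $d\times n$ output matrix has norm at most
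\begin{align}\label{eq:cov}
1.1(1+\beta)^2/(1-\beta)^2<1.8.
\end{align}

\medskip\noindent\emph{Step 2: moving a filter from the path into the system.} We first realize a delay without enlarging the norm of the transition matrix, using the usual dilation of a contraction. Let $D=(I-BB\trans)^{1/2}$, and define a state $(y_t,h_t,e_t)$ of dimension $3d$ by
\begin{align*}
y_t=\beta(By_{t-1}+Dh_{t-1})+B\trans e_t,\qquad h_t=De_t.
\end{align*}
Since $BB\trans+D^2=I$, its transition matrix is $\beta$ times a contraction. Its noise $(B\trans e_t,De_t,e_t)$ has squared norm $2\|e_t\|^2$. Moreover,
\begin{align*}
y_t-B\trans e_t=\beta B(y_{t-1}-B\trans e_{t-1})+\beta e_{t-1},\qquad\text{so that}\qquad x_{t-1}=\beta^{-1}(y_t-B\trans e_t).
\end{align*}
By iteration, $x_{t-j}$ is a linear image of the time-$t$ state of a system of dimension $3^jd$ driven by $V$. The linear map has squared norm at most $(2/\beta^2)^j$, and the noise matrix has norm at most $2^j\|Q\|$.

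Let $s$ be regular and let $w'$ be any probability vector on $\{0,\ldots,L\}$. The state of $s$ driven by $w'*V$ has the law of $\sum_j\sqrt{w_j'}\,x^{(j)}_{t-j}$, where the $x^{(j)}$ are independent states of $s$ driven by $V$. Taking the direct sum of the delayed realizations, we obtain a system $s'=(B',Q',M')$ of dimension at most $\sum_{j\le L}3^jd\le4^Ld$ such that
\begin{align*}
\Phi(s,w'*V)=\Phi(s',V)\ \text{ for all }V,\qquad\|Q'\|,\|M'\|\le b:=2(2/\beta^2)^L.
\end{align*}

\medskip\noindent\emph{Step 3: returning to regular systems.} Let $s'(u)$ have transition $B'$ and matrices $(1-u)(1+\beta/2)I+uQ'$ and $(1-u)(1+\beta/2)I+uM'$. It is regular for $0\le u\le\beta/(2b)$, and $\Phi(s'(u),V)$ is a polynomial of degree at most $2k$ in $u$. Extrapolate to $u=1$ by Lagrange's formula from $2k+1$ equally spaced points of this interval. This expresses $\Phi(s,w'*V)$ as a linear combination of the moments of regular systems driven by $V$. The coefficients do not depend on $V$, and their absolute sum is at most $(2k+1)(4kb/\beta)^{2k}$.

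Write $w=w(\eta)$, where $\eta=1-w_0$ and $w(u)=(1-u,\,uw_1/\eta,\ldots,uw_L/\eta)$. The function $f(u)=\Phi(s,w(u)*V)$ is a polynomial of degree at most $k$. So $f(\eta)-f(0)$ is a linear combination of $f(0),f(1/k),\ldots,f(1)$, with coefficients of absolute sum $O(\eta)$. Apply the preceding paragraph to each $w(i/k)$. For every regular $s$ we obtain a finitely supported signed measure $\kappa(s,\cdot)$ on regular systems such that
\begin{align}\label{eq:kappa}
\Phi(s,w*V)=\Phi(s,V)+\int\Phi(s',V)\,\kappa(s,ds')\qquad\text{for all }V.
\end{align}
It is supported on dimensions at most $4^L\dim s$, and its total variation is at most $\tau=\eta e^{C_1L}$. The constant $C_1$ does not depend on $s$, which lets us iterate.

\medskip\noindent\emph{Step 4: two base systems.} Fix distinct $z_1,\ldots,z_k\in(1,1+\beta)$. The map to the first $k$ power sums has an invertible Vandermonde-type Jacobian at this point. So for a large integer $r_0$ there are $z_1',\ldots,z_k'\in(1,1+\beta)$ with
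\begin{align*}
r_0\sum_iz_i^j=r_0\sum_i(z_i')^j+1,\qquad j=1,\ldots,k.
\end{align*}
Let $s_0=(0,Q,I)$, where $Q$ is diagonal and contains each $z_i$ exactly $r_0$ times. Its dimension is $r=kr_0$. Define $s_0'$ in the same way from the $z_i'$, with one extra diagonal entry $1$. Its dimension is $r+1$. For such systems, the cumulants of order $j$ of the Gram matrix depend on $Q$ only through $\tr Q^j$. Hence $\Phi(s_0,V)=\Phi(s_0',V)$ for all $V$.

\medskip\noindent\emph{Step 5: removing the signs.} Let $\nu_0$ be the point mass at $s_0$, and let $\nu_{j+1}=\int|\kappa|(s,\cdot)\,\nu_j(ds)$. Then $\nu_j$ has mass at most $\tau^j$ and is supported on dimensions at most $r4^{Lj}$. Choose $C_0$ so large that
\begin{align*}
\tau\le4^{-4L/a},\qquad16^L\tau\le\frac1{200r^3},\qquad J:=\Big\lfloor\frac{a\log p}{L\log4}\Big\rfloor\ge1.
\end{align*}
Then $\tau^J\le p^{-2}$, and $\nu_0,\ldots,\nu_J$ are supported on dimensions at most $rp^a$. The measure $\nu_+=\nu_1+\cdots+\nu_J$ satisfies $\int(\dim s)^2d\nu_+\le1/(100r)$. Define
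\begin{align*}
\tilde\pi_0=\nu_0+\cdots+\nu_{J-1},\qquad\tilde\pi_1=\nu_0+\nu_++\int\kappa(s,\cdot)\,\tilde\pi_0(ds).
\end{align*}
The last integral is bounded in absolute value by $\nu_+$. Therefore $\nu_0\le\tilde\pi_i\le\nu_0+2\nu_+$ for $i=0,1$, and both measures are positive. By \eqref{eq:kappa},
\begin{align}\label{eq:match}
\int\Phi(s,V)\,d\tilde\pi_1=\int\Phi(s,w*V)\,d\tilde\pi_0+\int\Phi(s,V)\,d\nu_J.
\end{align}
Let $\pi_i$ be $\tilde\pi_i$ normalized to a probability measure. Under either $\pi_i$,
\begin{align}\label{eq:pi}
P(s=s_0)\ge0.98,\qquad|\E\dim s-r|\le0.02,\qquad\E(\dim s)^2\lesssim1.
\end{align}

\medskip\noindent\emph{Step 6: the priors.} Draw $N=\lfloor p/(r+1/8)\rfloor$ systems independently from $\pi_i$, and let $p'$ be their total dimension. By \eqref{eq:pi} and Chebyshev's inequality, with probability $1-O(1/p)$ we have $0\le p-p'\le N/4$ and at least $N/2$ of the systems equal $s_0$. On this event, replace $p-p'$ copies of $s_0$ by $s_0'$. The direct sum of the outputs is then a VAR(1) of dimension exactly $p$. Off this event, take $(A,\Sigma)=(0,I)$. Finally, conjugate $A$ and $\Sigma$ by one Haar orthogonal matrix. This defines $\Pi_i$, which does not depend on $V$.

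\medskip\noindent\emph{Step 7: comparing the two laws.} Because of the rotation, the conditional law of the data given their Gram matrix is the same under $P_{\Pi_1,V}$ and $P_{\Pi_0,w*V}$. It suffices to compare the Gram matrices, which are sums over the blocks.

Suppose that at least $N/4$ blocks are copies of $s_0$ driven by the same path $V'\in\{V,w*V\}$. Taking one coordinate from each gives a matrix $Z$ as in Lemma \ref{lem:swap}, with $m\ge N/4$ and $\Xi=z_1\operatorname{diag}(V_1',\ldots,V_n')\succeq0.9I$. Consider changing the law of one other block to a law with the same Gram moments up to order $k$. Pad its output with zero rows to $\lceil rp^a\rceil$ rows. By \eqref{eq:cov}, Lemma \ref{lem:swap} applies, and the total Gram matrix changes in total variation by at most
\begin{align}\label{eq:cost}
C(p^{3a}n/p)^{(k+1)/2}\le Cp^{-3a(k+1)/2}\le Cp^{-3}.
\end{align}

First undo the replacements of $s_0$ by $s_0'$, one at a time. At least $N/4$ copies of $s_0$ were never replaced, so \eqref{eq:cost} applies. At a total cost $O(1/p)$, we are left with two sums of $N$ i.i.d.\ blocks. Their laws are $\mathcal L_1$, which draws from $\pi_1$ and drives by $V$, and $\mathcal L_0$, which draws from $\pi_0$ and drives by $w*V$.

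Let $\mathcal L_0'$ be the normalized mixture of $\tilde\pi_0$ driven by $w*V$ and $\nu_J$ driven by $V$. It is within $\tau^J\le p^{-2}$ of $\mathcal L_0$ in total variation, so using it for all $N$ blocks costs $O(1/p)$. By \eqref{eq:match}, whose order-zero coordinate equates the total masses, $\mathcal L_0'$ and $\mathcal L_1$ have the same Gram moments up to order $k$.

Now change the blocks from $\mathcal L_1$ to $\mathcal L_0'$ one at a time. At each step, condition on the systems and paths of the other $N-1$ blocks. Except with probability $e^{-cN}$, at least $N/2$ of them equal $s_0$, and then at least $N/4$ of these share a path. So \eqref{eq:cost} applies, and the $N$ steps cost $O(1/p)$ in total.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
Theorems \ref{thm1} and \ref{thm2} hold along every sequence of models, and hence uniformly over the classes. Together with \eqref{eq:theta}, they give all the upper bounds, with $L=\lceil\log n/\log(1/\rho)\rceil$ in Theorem \ref{thm1}.

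For the lower bounds we use Le Cam's argument. Suppose two mixtures of models in $\mathcal P$ have kurtosis $\theta_0$ and $\theta_1$, and their data laws are within $1/2-\alpha$ in total variation. Then $\mathcal R_n(\mathcal P)\ge|\theta_1-\theta_0|/2$. Put $b=\min(\sqrt v,1)/10$, so that $b^2\asymp v$.

\medskip\noindent\emph{Part (i).} Take $A_j=0$ and $\Sigma=I$. Let the $W_t$ be i.i.d., equal to each of $1\pm b$ with probability $u$ and equal to $1$ otherwise. For $u=1/4$ and $u=1/4+c_1/\sqrt n$, the Kullback--Leibler divergence between the samples is $O(c_1^2)$. By \eqref{eq:theta}, the two values of $\theta$ differ by at least a constant times $c_1v/\sqrt n$. A small $c_1$ proves (i).

\medskip\noindent\emph{Part (ii).} Let $\beta=\min(\rho/2,1/10)$. The pairs $(A,\Sigma)$ in Theorem \ref{thm4} then satisfy Assumptions \ref{as:lin} and \ref{as:var}. Let $V$ be a stationary random path with mean $1$ and $|V_t-1|\le b$. Model \eqref{eq:path} then has elliptical noise with $\xi_t^2=V_t\|g_t\|^2$ and $\theta=1+\var(V_t)$. Since $\E(\|g_t\|^2/p-1)^4\le60/p^2$ and $v\ge16/p$,
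\begin{align*}
\|\xi_t^2/p-1\|_{L^4}\le b+1.1\cdot60^{1/4}p^{-1/2}\le\sqrt v.
\end{align*}
So Assumption \ref{as:rad} holds if $V$ is i.i.d.\ or $1$-dependent. From now on $V_t=1+bS_t$, where the $S_t$ are i.i.d.\ with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. This density is continuously differentiable on $\mR$ and has Fisher information $\pi^2$.

For $\Pdep$, take $L=1$ and $w=(1-\eta,\eta)$ with $\eta=e^{-C_0}$. Averaging Theorem \ref{thm4} over $V$ shows that the data laws under $(\Pi_1,V)$ and $(\Pi_0,w*V)$ are within $C_0/p$. The path $w*V$ is $1$-dependent, and the two values of $\theta$ differ by $2\eta(1-\eta)b^2\var(S_t)\asymp v$. Hence $\mathcal R_n(\Pdep)\gtrsim v$.

For $\Pind$, take
\begin{align*}
L=\Big\lfloor\frac{\log n}{4C_0}\Big\rfloor,\qquad\eta=c_2\sqrt{L/n},\qquad w=(1-\eta,\eta/L,\ldots,\eta/L).
\end{align*}
For large $n$ we have $\eta\le n^{-1/4}\le e^{-C_0L}$, so Theorem \ref{thm4} applies. We compare $(\Pi_1,V)$ with $(\Pi_0,V')$, where $V_t'=1+b(1-\eta)S_t$. Both have i.i.d.\ radii, and their values of $\theta$ differ by at least $\eta b^2\var(S_t)$. It remains to show that $(\Pi_0,w*V)$ and $(\Pi_0,V')$ give close data laws.

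The distant past is negligible. Fix $(A,\Sigma)$ and a path, and reset the path to $1$ at times $t<-n$. Since $\|A\|\le1/5$, this changes $\cov(X_1)\succeq0.9I$ by $O(25^{-n})$ in norm and leaves the later transitions unchanged. The law of the data changes by $O(\sqrt p\,25^{-n})=o(1)$. It therefore suffices to compare the laws of $w*V$ and $V'$ on $[-n,n]$.

Let $S=(S_t)_{-n-L\le t\le n}$. Let $H$ be the strictly lower triangular matrix with $(HS)_t=L^{-1}\sum_{j=1}^LS_{t-j}$ for $t\ge-n$ and $(HS)_t=0$ otherwise. Then $\|H\|\le1$ and $\|H\|_F^2=(2n+1)/L$. On $[-n,n]$,
\begin{align*}
w*V=1+b(1-\eta)(I+u_0H)S,\qquad u_0=\eta/(1-\eta).
\end{align*}
Since $\det(I+uH)=1$, the vector $(I+uH)S$ has density $f_u(y)=\prod_tf(\{(I+uH)^{-1}y\}_t)$. Its score with respect to $u$ is
\begin{align*}
-\sum_t\frac{f'}f(S_t)\,\{(I+uH)^{-1}HS\}_t.
\end{align*}
The matrix $(I+uH)^{-1}H$ is strictly lower triangular, so the summands are martingale differences. For $u\le1/2$, the score has second moment $\pi^2\var(S_t)\|(I+uH)^{-1}H\|_F^2\lesssim n/L$. Thus
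\begin{align*}
\int|f_{u_0}-f_0|\le\int_0^{u_0}\!\!\int|\partial_uf_u|\,dy\,du\lesssim\eta\sqrt{n/L}=c_2.
\end{align*}
For small $c_2$ the two data laws are within $1/2-\alpha$. This proves $\mathcal R_n(\Pind)\gtrsim v\sqrt{(\log n)/n}$.

\medskip\noindent\emph{Part (iii).} If $\limsup\log p/\log n\le1$, a sequence $J$ as in Theorem \ref{thm2}(ii) exists, so $\mathcal R_n(\Pdep)=o(v)$. Otherwise $p\ge n^{1+\epsilon}$ along a subsequence for some $\epsilon>0$, and part (ii) gives $\mathcal R_n(\Pdep)\gtrsim v$ along it.
\end{proof}

\end{document}
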